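# The domination property for pseudomonotone generalized vector quasi-equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract** In vector optimization, a feasible point with a compact section is dominated by an efficient point. The proof uses transitivity, which is lost in vector equilibrium problems. We show that the property survives. Consider a type-I pseudomonotone, $u$-hemicontinuous problem with the usual convexity and continuity properties, a fixed cone and a single-valued skew trifunction. Every point that is feasible for all constraint sets and has a compact section is dominated by a weak solution. For moving cones the same holds with type-III pseudomonotonicity in place of skewness. For vector variational inequalities on a fixed closed convex subset of $\mathbb R^n$ with a fixed cone, the method also shows that the usual coercivity condition is necessary for a nonempty bounded solution set. For variational inequalities with finitely many criteria on a compact domain, we obtain domination by a limit of Pareto solutions. This requires either type-III pseudomonotonicity and continuity on polytopes, or componentwise pseudomonotonicity and hemicontinuity, and it rests on a fixed point theorem for acyclic complexes. The limit cannot be avoided, and finding a dominating solution is PPAD-hard even for monotone affine data.

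**Keywords** Generalized vector quasi-equilibrium problems · Domination property · Pseudomonotone maps · Pareto solutions · Coercivity · Fixed point theorems

**Mathematics Subject Classification (2020)** 90C33 · 49J40 · 90C29 · 55M20

## 1 Introduction and formulations

Vector variational inequalities (Giannessi 1980) and vector equilibrium problems (Bianchi et al. 1997; Konnov and Yao 1999) extend vector optimization to situations without an objective function. Lin et al. (2007) studied three such problems with moving constraints and moving cones, under pseudomonotonicity, hemicontinuity and coercivity. Their theorems assert that a solution exists, but do not compare it with any given point.

The basic existence theorem of vector optimization says more. If the set of points that are at least as good as $y_0$ is compact, then it contains an efficient point (Borwein 1983; Henig 1986; Luc 1989). This *domination property* is what justifies restricting attention to solutions. Its proof applies Zorn's lemma to a transitive relation. For an operator that is not a derivative, improvements can cycle even under monotonicity, and that proof is unavailable.

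In this paper we prove the domination property for pseudomonotone problems, and we determine how far it extends.

- A point that is feasible for all constraint sets and has a compact section is dominated by a weak solution, provided that the trifunction is single-valued and is either skew with a fixed cone or also type-III pseudomonotone (Theorem 3.2). No other coercivity is needed.
- For type-I pseudomonotone variational inequalities in $\mathbb R^n$ with fixed feasible set and cone, the coercivity condition of Lin et al. (2007) holds if and only if the solution set is nonempty and bounded (Theorem 3.3).
- For variational inequalities with finitely many criteria on a compact domain, under type-III or componentwise pseudomonotonicity and suitable continuity, the dominating point can be taken in the closure of the Pareto solutions (Theorem 4.2). This is the deepest of our results.
- The closure cannot be removed, and dominating solutions of monotone affine problems encode the equilibria of arbitrary symmetric matrix games (Theorem 5.1).

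The closest earlier results known to us are the following. The core theorems of Border (1984) and Florenzano (1989) give individually rational, weakly efficient outcomes for nontransitive convex preferences. They treat each agent separately, whereas type-I pseudomonotonicity need not pass to the components or to their weighted sums. For monotone problems with finitely many criteria on a compact set, weak domination can also be obtained from the Gale–Nikaido–Debreu lemma on the simplex of weights. Brandt et al. (2023) showed that, for pairwise comparison preferences, improvements need not lead to an efficient lottery. The scalar case of Theorem 3.3 is due to Crouzeix (1997); see also Daniilidis and Hadjisavvas (1999). Vector versions have been studied by asymptotic analysis (Flores-Bazán and Flores-Bazán 2003) and through scalarization (Huang et al. 2014). Fang and Huang (2006) and Ceng et al. (2007) obtained Pareto solutions under other hypotheses, without comparison with a given point.

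We use the following notation. The spaces $\mathcal X$ and $\mathcal Z$ are real Hausdorff topological vector spaces, $X\subseteq\mathcal X$ is nonempty and convex, and $D$ is a nonempty set. Each $C(x)\subseteq \mathcal Z$, $x\in X$, is a proper closed convex cone with nonempty interior. The maps $T:X\to2^D$ and $F:D\times X\times X\to2^{\mathcal Z}$ have nonempty values. The map $S:X\to2^X$ has nonempty convex values and open fibres $S^{-1}(y)=\{x:y\in S(x)\}$, and the set $\mathscr F=\{x:x\in S(x)\}$ is closed.

A *weak solution* is a solution of

$$
\text{(GVQEP)(I)}\quad
\begin{cases}
\text{Find }\bar x\in S(\bar x)\text{ such that for each }y\in S(\bar x)\\
\text{there is }t\in T(\bar x)\text{ with }F(t,\bar x,y)\nsubseteq-\operatorname{int}C(\bar x).
\end{cases}
$$

We say that $x$ *dominates* $y_0$ if it belongs to the *section*

$$
\Sigma(y_0)=\{x\in X: F(s,x,y_0)\subseteq C(x)\text{ for all }s\in T(y_0)\}.
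$$

The *variational case* is the one in which $C$ is constant, $D$ is the space $L(\mathcal X,\mathcal Z)$ of continuous linear maps, and $F(t,x,y)=\langle t,y-x\rangle$. There $x$ dominates $y_0$ when $\langle s,x-y_0\rangle\in-C$ for all $s\in T(y_0)$.

## 2 Preliminaries

For $x\in X$, put

$$
\begin{aligned}
Q(x)&=\{y\in X:F(t,x,y)\subseteq-\operatorname{int}C(x)\text{ for all }t\in T(x)\},\\
P(x)&=\{y\in X:F(s,x,y)\subseteq-\operatorname{int}C(x)\text{ for all }s\in T(y)\}.
\end{aligned}
$$

Thus $x$ is a weak solution exactly when $x\in S(x)$ and $S(x)\cap Q(x)=\emptyset$.

**Definition 2.1** (Lin et al. 2007) *With respect to $T$, the map $F$ is*

(i) type-I pseudomonotone *if $P(x)\subseteq Q(x)$ for all $x$;*

(ii) type-III pseudomonotone *if $F(u,x,y)\subseteq C(x)$ for some $u\in T(x)$ implies $F(v,x,y)\subseteq C(x)$ for all $v\in T(y)$;*

(iii) $u$-hemicontinuous *if $\alpha\mapsto F(T(x+\alpha(y-x)),x,y)$ is upper semicontinuous at $0_+$ for all $x,y$.*

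Section 3 uses the following hypotheses.

**(H1)** $F(t,x,x)=\{0\}$, and for $\alpha\in[0,1]$,
$$F(t,x,\alpha y_1+(1-\alpha)y_2)\subseteq\alpha F(t,x,y_1)+(1-\alpha)F(t,x,y_2)-C(x).$$

**(H2)** $F$ is type-I pseudomonotone and $u$-hemicontinuous.

**(H3)** Each map $x\mapsto F(T(y),x,y)$ is upper semicontinuous with compact values, and $\{(x,z):z\in\operatorname{int}C(x)\}$ is open in $X\times\mathcal Z$.

These follow from the hypotheses of Theorem 3.1 in Lin et al. (2007), except that only $F(t,x,x)\subseteq C(x)$ is assumed there. The last step of that proof also needs $F(t,x,x)\subseteq-C(x)$.

**Theorem 2.1** (Lin et al. 2003; Lin et al. 2007, Theorem 2.2) *Let $\Phi:X\to2^X$ have open fibres and satisfy $x\notin\operatorname{co}\Phi(x)$ for all $x$. Suppose that there are a nonempty compact set $K\subseteq X$ and a nonempty compact convex set $M\subseteq X$ such that $\Phi(x)\cap M\ne\emptyset$ for $x\in X\setminus K$. Then $\Phi(\bar x)=\emptyset$ for some $\bar x$.*

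**Lemma 2.1** *Assume* (H1)–(H3).

(a) *$Q(x)$ is convex and $x\notin Q(x)$.*

(b) *$P$ has open fibres.*

(c) *If $y\in Q(x)$, then $x+\alpha(y-x)\in P(x)$ for all small $\alpha>0$.*

(d) *If $x=\beta y+(1-\beta)p$ with $y\in X$, $p\in Q(x)$ and $0<\beta<1$, then*

$$F(t,x,y)\cap\operatorname{int}C(x)\ne\emptyset\quad\text{for all }t\in T(x).\tag{1}$$

*Proof* Part (a) follows from (H1) and $0\notin\operatorname{int}C(x)$. Part (b) follows from (H3) and the tube lemma, applied to the compact set $\{x\}\times F(T(y),x,y)$.

For (c), put $x_\alpha=x+\alpha(y-x)$. Hemicontinuity gives $F(T(x_\alpha),x,y)\subseteq-\operatorname{int}C(x)$ for small $\alpha>0$. For $s\in T(x_\alpha)$ we then have
$$F(s,x,x_\alpha)\subseteq\alpha F(s,x,y)-C(x)\subseteq-\operatorname{int}C(x).$$

For (d), (H1) gives $0=\beta a+(1-\beta)b-c$ with $a\in F(t,x,y)$, $b\in-\operatorname{int}C(x)$ and $c\in C(x)$. Hence $a\in\operatorname{int}C(x)$. □

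A *polytope* is the convex hull of a nonempty finite set. By a *complex* we mean a set of singular simplices of $X$, closed under taking faces, each of which has its image in some polytope of $X$. We write $|c|$ for the union of the images of the simplices in a chain $c$, and $\mathcal K|\Pi$ for the set of simplices of $\mathcal K$ with image in $\Pi$. Homology is reduced and has rational coefficients. A complex is *acyclic* if it is nonempty and its homology vanishes.

For a convex set $Y\subseteq X$, let $\Delta(Y)$ be the complex of all simplices lying in a polytope contained in $Y$. It is acyclic when $Y\neq\emptyset$, and $\Delta(Y)\cap\Delta(Y')=\Delta(Y\cap Y')$.

We also use the nerve theorem (Brown 1982, Sect. VII.4). If a complex is a finite union of subcomplexes whose nonempty intersections are acyclic, then it has the homology of the nerve of that family.

## 3 Domination results for weak solutions

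First we locate a solution relative to a map $R$ of reference points. The proof uses a boundary condition of Leray–Schauder type: outside the prescribed set we add the reference points to $P(x)$.

**Theorem 3.1** *Assume* (H1)–(H3). *Let $R:X\to2^X$ have nonempty convex values and open fibres, with $R(x)\subseteq S(x)$. Let $A\subseteq X$ be closed. Suppose that the following conditions hold:*

(i) *$A$ contains every $x\in\mathscr F$ for which some $y\in R(x)$ satisfies $y=x$ or* (1);

(ii) *there are a nonempty compact set $K\subseteq X$ and a nonempty compact convex set $M\subseteq X$ such that, for each $x\in X\setminus K$, either $M\cap S(x)\cap P(x)\neq\emptyset$, or $x\notin A$ and $M\cap R(x)\ne\emptyset$.*

*Then $A$ contains a weak solution.*

*Proof* Replacing $A$ by $A\cap\mathscr F$ preserves the hypotheses, so let $A\subseteq\mathscr F$. Define

$$
\Phi(x)=\begin{cases}
S(x)\cap P(x)&\text{if }x\in A,\\
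(S(x)\cap P(x))\cup R(x)&\text{if }x\notin A.
\end{cases}
$$

Its fibres
$$\Phi^{-1}(y)=[S^{-1}(y)\cap P^{-1}(y)]\cup[R^{-1}(y)\setminus A]$$
are open.

Suppose that $x\in\operatorname{co}\Phi(x)$. Then $x\in\mathscr F$, because $\Phi(x)\subseteq S(x)$. Since $\operatorname{co}P(x)\subseteq Q(x)$ does not contain $x$, we have $x\notin A$. Moreover, either $x\in R(x)$, or $x$ lies strictly between some $y\in R(x)$ and some $p\in Q(x)$. In the second case (1) holds by Lemma 2.1(d). In both cases (i) gives $x\in A$, a contradiction.

By (ii) and Theorem 2.1, $\Phi(\bar x)=\emptyset$ for some $\bar x$. As $R(\bar x)\ne\emptyset$, we have $\bar x\in A\subseteq\mathscr F$ and $S(\bar x)\cap P(\bar x)=\emptyset$. Lemma 2.1(c) and the convexity of $S(\bar x)$ give $S(\bar x)\cap Q(\bar x)=\emptyset$. □

**Remark 3.1** For $R=S$ and $A=X$, condition (ii) is the coercivity condition of Lin et al. (2007):

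$$M\cap S(x)\cap P(x)\ne\emptyset\quad\text{for all }x\in X\setminus K.\tag{2}$$

This choice recovers their Theorem 3.1 under (H1).

**Theorem 3.2** *Assume* (H1)–(H3), *let $F$ be single-valued, and suppose that one of the following conditions holds:*

(i) *$C$ is constant and $F$ is skew, that is, $F(t,x,y)=-F(t,y,x)$;*

(ii) *$F$ is type-III pseudomonotone.*

*Let $y_0\in S(x)$ for all $x\in X$. If $\Sigma(y_0)$ is compact, then a weak solution dominates $y_0$. The same is true if $\Sigma(y_0)$ is closed and* (2) *is required only for $x\in\Sigma(y_0)\setminus K$.*

*Proof* Take $R\equiv\{y_0\}$ and $A=\Sigma(y_0)$. Clearly $y_0\in A$. Let $x$ satisfy (1) with $y=y_0$. Under (ii), $x\in A$ by Definition 2.1(ii). Under (i), $F(t,y_0,x)\in-\operatorname{int}C$ for all $t\in T(x)$, that is, $x\in P(y_0)$. Hence $x\in Q(y_0)$, and skewness gives $x\in A$.

Now apply Theorem 3.1. In the compact case take $K=A$ and $M=\{y_0\}$. In the other case replace $M$ by $\operatorname{co}(M\cup\{y_0\})$. □

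Condition (i) holds for mixed variational inequalities with a constant cone, where $F(t,x,y)=\langle t,y-x\rangle+h(y)-h(x)$. Using the weak topology, we obtain the following special case.

**Corollary 3.1** *Consider the variational case with $\mathcal Z=\mathbb R^m$ and $S\equiv X$, where $X$ is closed and convex in a reflexive Banach space. Let $T$ be single-valued and satisfy* (H2). *If the set*
$$\{x\in X:\langle Ty_0,x-y_0\rangle\in-C\}$$
*is bounded for some $y_0\in X$, then it contains a weak solution.*

**Example 3.1** Let $C=\mathbb R^2_+$ and $S\equiv X$.

(a) A compact section does not imply (2). On $X=\mathbb R\times[-1,1]$, let $T$ have the components $(1,x_2)$ and $(-1,x_2)$. All sections are compact. The solution set $\mathbb R\times\{0\}$ is unbounded, so (2) fails.

(b) One section cannot be replaced by an intersection of two. On $X=\{x\in\mathbb R^2:x_1\ge1\}$, let

$$\langle Tx,d\rangle=(x_2d_1-x_1d_2-d_1,\ x_1d_2-x_2d_1-d_1).$$

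Then $\langle Tx-Ty,x-y\rangle=0$, so (H1)–(H3) hold. The sections at $(1,3)$ and $(1,-3)$ lie in $\{x_2\ge3\}$ and $\{x_2\le-3\}$, so they are disjoint. There is no solution, since $\langle Tx,2x-x\rangle=(-x_1,-x_1)$.

Next we show that in finite dimensions (2) describes exactly the problems with a nonempty bounded solution set. We write $X_\infty$ for the recession cone of $X$.

**Theorem 3.3** *Consider the variational case with $X\subseteq\mathbb R^n$ closed and $S\equiv X$. Let $T$ have compact values in $L(\mathbb R^n,\mathcal Z)=\mathcal Z^n$, and assume* (H2). *The following statements are equivalent:*

(a) *the set of weak solutions is nonempty and bounded;*

(b) *condition* (2) *holds for some nonempty compact $K\subseteq X$ and some nonempty compact convex $M\subseteq X$;*

(c) *for each $d\in X_\infty\setminus\{0\}$ there is $y\in X$ with $\langle T(y),d\rangle\subseteq\operatorname{int}C$.*

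*When they hold, every point of $X$ is dominated by a weak solution.*

*Proof* Conditions (H1) and (H3) are automatic, and all sections are closed. If (b) holds, Theorem 3.2 gives the last assertion. Every solution has $P(x)=\emptyset$ and therefore lies in $K$. Thus (b) implies (a).

Assume (c). The unit vectors of $X_\infty$ are covered by finitely many of the open cones $\{d:\langle T(y),d\rangle\subseteq\operatorname{int}C\}$, say those of $y_1,\dots,y_l$. If $x_k\in X$ and $\|x_k\|\to\infty$, a subsequence of $x_k/\|x_k\|$ converges to one of these unit vectors. Along it, some $y_j$ eventually belongs to $P(x_k)$. Hence (b) holds with $M=\operatorname{co}\{y_1,\dots,y_l\}$ and $K$ the intersection of $X$ with a large ball. If $X_\infty=\{0\}$, take $K=M=X$.

It remains to show that (a) implies (c). Fix a solution $x^*$, a vector $d\in X_\infty\setminus\{0\}$, and a number $r$ larger than the norm of every solution. By Lemma 2.1(b) and (c), the compact set $X\cap\{\|y\|=r\}$ is covered by finitely many open sets $P^{-1}(p_j)$. Choose continuous functions $\beta_j\ge0$ on $X$ that are positive exactly on $P^{-1}(p_j)$. Put

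$$\beta=\sum_j\beta_j,\qquad a(y)=(r-\|y\|)_+,\qquad b(y)=(\|y\|-r)_+,$$

and define

$$h(y)=\frac{a(y)(y+d)+b(y)x^*+\sum_j\beta_j(y)p_j}{a(y)+b(y)+\beta(y)}.$$

This is a continuous map of $X$ into a bounded subset of $X$. By Brouwer's theorem it has a fixed point $y$. If $\beta(y)>0$, put $p=\sum_j\beta_j(y)p_j/\beta(y)$, so that $p\in Q(y)$.

If $\|y\|=r$, then $y=p\in Q(y)$, which is impossible.

If $\|y\|>r$, then $y\ne x^*$, so $\beta(y)>0$ and $y$ lies strictly between $x^*$ and $p$. Hence $\langle T(y),y-x^*\rangle\subseteq-\operatorname{int}C$. This means $y\in P(x^*)\subseteq Q(x^*)=\emptyset$, which is again impossible.

Thus $\|y\|<r$ and $a(y)d=-\sum_j\beta_j(y)(p_j-y)$. Since $d\neq0$, we have $\beta(y)>0$, and $d$ is a positive multiple of $y-p$. Therefore $\langle T(y),d\rangle\subseteq\operatorname{int}C$. □

**Corollary 3.2** *In the setting of Theorem 3.3, if $\bar x$ is the only weak solution, then*
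$$\langle T(y),y-\bar x\rangle\subseteq C\quad\text{for all }y\in X.$$

**Remark 3.2** (a) Corollary 3.2 yields the dual form of problem (GVQEP)(III) of Lin et al. (2007). It also shows that, under uniqueness, every scalarization of $T$ has a Minty solution. For single-valued Lipschitz $T$ on a compact set, this is the hypothesis of the polynomial-time algorithm of Anagnostides et al. (2025).

(b) Theorem 3.3 fails in $\ell^2$. Let $C=\mathbb R^2_+$, and let $T$ have the components $(x_k/k^2)_k$ and $c=(1/k)_k$. The only weak solution on $X=\ell^2$ is $0$, and it does not dominate $-c$.

## 4 Domination results for Pareto solutions

In this section we consider the variational case with $T$ single-valued, $\mathcal Z=\mathbb R^m$ and $C$ pointed. A point $x\in S(x)$ is a *Pareto solution* if

$$\langle Tx,y-x\rangle\notin-C\setminus\{0\}\quad\text{for all }y\in S(x).$$

It is *proper* if some $\lambda\in\mathbb R^m$, strictly positive on $C\setminus\{0\}$, satisfies $\lambda\cdot\langle Tx,y-x\rangle\ge0$ for all $y\in S(x)$.

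Theorem 2.1 does not apply to the sets of Pareto improvements, because their fibres need not be open. We use instead the larger set of points $y$ with $\langle Tx,y-x\rangle\notin C$. This set is not convex, but it is acyclic when $x$ is not a proper solution. We therefore need a fixed point theorem for acyclic values.

The proof below uses chain approximations, in the tradition of Begle (1950). Condition (iii) is modelled on the Leray property of combinatorial convexity (see Kalai and Meshulam 2005).

**Theorem 4.1** *Let $X$ be compact and let $d\ge0$ be an integer. Suppose that a complex $\mathcal K(x)$ is given for each $x\in X$ and that the following conditions hold:*

(i) *$\{x:\sigma\in\mathcal K(x)\}$ is open for every singular simplex $\sigma$;*

(ii) *each $\mathcal K(x)$ is acyclic;*

(iii) *$\widetilde H_k(\mathcal K(x)|\Pi)=0$ whenever $k\ge d$, $\Pi\subseteq X$ is a polytope and $x\in\Pi$.*

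*Then there are $x\in X$ and $\sigma\in\mathcal K(x)$ with $x\in|\sigma|$.*

*Proof* A *$k$-system* on a compact set $Y\subseteq X$ consists of a finite open cover $(U_i)$ of $Y$ and a $j$-chain $\varphi(s)$ for every tuple $s=(i_0,\dots,i_j)$ with $j\le k$ and $U_s=U_{i_0}\cap\dots\cap U_{i_j}\ne\emptyset$. We require that:

- $\varphi(s)$ is a chain of $\mathcal K(x)$ for every $x\in U_s$;
- each $\varphi(i)$ has augmentation $1$;
- $\partial\varphi(s)=\varphi(\partial s)$ for $j\geq1$, where $\partial s$ is the alternating sum of the faces of $s$.

By (i), (ii) and compactness, there is a $0$-system on $X$.

*Step 1: raising the degree.* Given a $k$-system on $X$, choose closed sets $L_i\subseteq U_i$ whose interiors cover $X$. Put $I(x)=\{i:x\in U_i\}$. For $s\in I(x)^{k+2}$, the chain $\varphi(\partial s)$ is a reduced cycle of $\mathcal K(x)$. By (ii), it bounds a chain $\varphi_x(s)$ of $\mathcal K(x)$.

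By (i), $x$ has an open neighbourhood $O_x$ such that these finitely many chains belong to $\mathcal K(x')$ for all $x'\in O_x$. We may also require $O_x\cap L_i=\emptyset$ for $i\notin I(x)$.

Choose a finite cover by sets $V_a=O_{x(a)}\cap\operatorname{int}L_{\pi(a)}$. Let $V_{a_0}\cap\dots\cap V_{a_j}\ne\emptyset$ and put $s=(\pi(a_0),\dots,\pi(a_j))$. Each $L_{\pi(a_l)}$ meets $O_{x(a_0)}$, so all entries of $s$ lie in $I(x(a_0))$. Assign to $(a_0,\dots,a_j)$ the chain $\varphi(s)$ if $j\le k$, and the chain $\varphi_{x(a_0)}(s)$ if $j=k+1$. This is a $(k+1)$-system.

*Step 2: passing to a polytope.* Step 1 yields a $d$-system on $X$. Its finitely many chains lie in one polytope $\Pi\subseteq X$. Restrict the cover to $\Pi$. By (iii), Step 1 can now be repeated on $\Pi$, with $\mathcal K(x)|\Pi$ in place of $\mathcal K(x)$. We obtain a $k$-system on $\Pi$ with $k\ge\dim\Pi$, all of whose chains lie in $\Pi$.

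*Step 3: the trace.* Suppose that the conclusion is false. For the last system, choose closed sets $L_i\subseteq U_i$ whose interiors cover $\Pi$. Each compact set $L_s=\bigcap_lL_{i_l}$ is disjoint from $|\varphi(s)|$. Hence, in a Euclidean metric on $\Pi$, there is $\delta>0$ such that $\operatorname{dist}(L_s,|\varphi(s)|)\ge\delta$ for all $s$.

Triangulate $\Pi$ with mesh less than $\delta$, so finely that the closed star of each vertex $v$ lies in some $L_{i(v)}$. Order the vertices. For a simplex $\tau=[v_0<\dots<v_j]$, put
$$\psi(\tau)=\varphi(i(v_0),\dots,i(v_j)).$$
Then $\psi$ is an augmentation-preserving chain map into the singular chains of $\Pi$, and $\operatorname{dist}(\tau,|\psi(\tau)|)\ge\delta$.

For $p\in\Pi$, let $\theta(p)$ be a vertex whose barycentric coordinate at $p$ is largest. This coordinate is at least $1/(\dim\Pi+1)$. If a singular simplex with vertices $p_0,\dots,p_j$ has sufficiently small image, uniform continuity shows that all $\theta(p_l)$ are vertices of the carrier of $p_0$. Sending it to the oriented simplex $[\theta(p_0),\dots,\theta(p_j)]$, or to $0$ if a vertex is repeated, defines a chain map $\theta$ on small singular simplices.

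Let $\operatorname{sd}$ denote barycentric subdivision. For large $N$, the composition $\chi=\theta\circ\operatorname{sd}^N\circ\psi$ is an augmentation-preserving self-map of the simplicial chain complex of $\Pi$. Every simplex in $\chi(\tau)$ lies at distance less than $\delta$ from $|\psi(\tau)|$, so $\tau$ does not occur in $\chi(\tau)$. Thus all traces of $\chi$ vanish. By the Hopf trace formula their alternating sum is $1$, because $\Pi$ is acyclic. This is a contradiction. □

**Remark 4.1** Condition (iii) cannot be omitted. Let $X$ be infinite-dimensional, and let $\mathcal K(x)$ consist of the simplices of $\Delta(X)$ that avoid $x$. Then (i) holds. So does (ii), because a cycle can be coned to a point outside the affine hull of $x$ and its support. The conclusion of the theorem fails.

**Theorem 4.2** *Let $X$ be compact, and let $y_0\in S(x)$ for all $x\in X$. Suppose that one of the following conditions holds:*

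(a) *$\langle Tx,y-x\rangle\in C$ implies $\langle Ty,y-x\rangle\in C$, and $(y,x)\mapsto\langle Ty,y-x\rangle$ is continuous on $\Pi\times X$ for every polytope $\Pi\subseteq X$;*

(b) *$C=\mathbb R^m_+$, for each $i$ the inequality $\langle T_ix,y-x\rangle\ge0$ implies $\langle T_iy,y-x\rangle\ge0$, and $\alpha\mapsto\langle T(x+\alpha(y-x)),y-x\rangle$ is continuous at $0_+$ for all $x,y$.*

*Then $y_0$ is dominated by a point in the closure of the set of Pareto solutions. In particular, for every $\varepsilon>0$ there is a Pareto solution $x$ with*

$$\operatorname{dist}(\langle Ty_0,x-y_0\rangle,-C)<\varepsilon.$$

*In case* (a), *both assertions hold with proper solutions.*

*Proof* Let $E\subseteq\mathscr F$ be the closure of the set of proper solutions in case (a), and of Pareto solutions in case (b). Suppose that $E\cap\Sigma(y_0)=\emptyset$.

In case (a), put
$$N(x)=\{y\in X:\langle Ty,y-x\rangle\notin C\},$$
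and let $\mathcal L(x)$ consist of the simplices of $\Delta(S(x))$ with image in $N(x)$. In case (b), put

$$N_i(x)=\operatorname{co}\{y\in S(x):\langle T_iy,y-x\rangle<0\},\qquad\mathcal L(x)=\bigcup_i\Delta(N_i(x)).$$

In both cases, define

$$
\mathcal K(x)=\begin{cases}
\Delta(\{y_0\})&\text{if }x\in E,\\
\mathcal L(x)&\text{if }x\in\mathscr F\setminus E,\\
\Delta(S(x))&\text{if }x\notin\mathscr F.
\end{cases}
$$

No simplex of $\mathcal K(x)$ passes through $x$. On $E$ this holds because $y_0\in\Sigma(y_0)$, and off $\mathscr F$ it holds because $x\notin S(x)$. On $\mathscr F\setminus E$, we have $x\notin N(x)$ in case (a), and $N_i(x)\subseteq\{y:\langle T_ix,y-x\rangle<0\}$ in case (b). It therefore suffices to verify the hypotheses of Theorem 4.1 with $d=m+1$.

*Step 1: openness.* A polytope contained in $S(x)$ is contained in $S(x')$ for $x'$ near $x$, since $S$ has open fibres and convex values. The same argument applies to $N_i$ in case (b). In case (a), a compact subset of $N(x)$ lying in a polytope is contained in $N(x')$ for $x'$ near $x$, by the continuity assumption. Hence the conditions $\sigma\in\Delta(S(x))$ and $\sigma\in\mathcal L(x)$ are open in $x$.

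Also $\mathcal L(x)\subseteq\Delta(S(x))$, and both $E$ and $\mathscr F$ are closed. This proves (i) at points outside $E$.

If $x\in E$, then $\langle Ty_0,y_0-x\rangle\notin C$, and this remains true at all $x'$ near $x$. Thus $\Delta(\{y_0\})\subseteq\mathcal L(x')$, which proves (i) on $E$.

Conditions (ii) and (iii) are clear on $E$ and off $\mathscr F$. For the rest of the proof, fix $x\in\mathscr F\setminus E$.

*Step 2: case* (a). Put
$$g(y)=\langle Tx,y-x\rangle,\qquad U=\{y\in X:g(y)\notin C\}.$$
Then $N(x)\subseteq U$. Let $\Pi'$ be a polytope with $x\in\Pi'\subseteq S(x)$. We claim that

$$\text{a cycle of }N(x)\cap\Pi'\text{ that bounds in }U\cap\Pi'\text{ bounds in }N(x)\cap\Pi'.\tag{3}$$

Indeed, put $h_t(y)=x+t(y-x)$. Let $0<t<1$ and $z=h_t(y)$. If $\langle Tz,z-x\rangle\in C$, then $\langle Tz,y-z\rangle\in C$. Pseudomonotonicity gives $\langle Ty,y-z\rangle\in C$, and so $\langle Ty,y-x\rangle\in C$. Thus $h_t(N(x))\subseteq N(x)$, and a cycle of $N(x)\cap\Pi'$ is homologous there to its image under $h_t$.

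Moreover, $\langle T(h_t(y)),y-x\rangle\to g(y)$ uniformly on $\Pi'$ as $t\downarrow0$. So $h_t$ maps any given compact subset of $U\cap\Pi'$ into $N(x)\cap\Pi'$ for small $t>0$. Applying this to a bounding chain proves (3).

To prove (iii), let $x\in\Pi$. Every cycle of $\mathcal L(x)|\Pi$ lies in $N(x)\cap\Pi'$ for some polytope $\Pi'$ with $x\in\Pi'\subseteq S(x)\cap\Pi$. The affine map $g:\Pi'\to g(\Pi')$ has convex fibres. It also has a continuous right inverse, obtained by triangulating $g(\Pi')$, lifting the vertices and extending affinely. Hence $U\cap\Pi'$ is homotopy equivalent to $g(\Pi')\setminus C$. The latter is an open subset of a polytope of dimension at most $m$, so it has no homology in degrees above $m$. Now (iii) follows from (3).

To prove (ii), let $\Gamma$ be the convex cone generated by $g(S(x))$. If $\overline\Gamma\cap(-C)=\{0\}$, separating $\overline\Gamma$ from a compact base of $-C$ would show that $x$ is a proper solution. Therefore $-c\in\overline\Gamma$ for some $c\in C\setminus\{0\}$.

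Let $L$ be the support of a cycle of $\mathcal L(x)$. The compact set

$$\{-c\}\cup\{(1-\alpha)g(y)-\alpha c:y\in L,\ 0\le\alpha\le1\}$$

misses $C$. For $\alpha<1$ this follows from $g(y)\notin C$, and for $\alpha=1$ from pointedness. It still misses $C$ when $-c$ is replaced by a sufficiently close point $\kappa g(p)$, with $\kappa>0$ and $p\in S(x)$.

The complement of $C$ is invariant under positive scaling. Hence $p$, and every segment joining $p$ to $L$, lies in $U$. The cycle thus bounds in $U\cap\Pi'$ for a polytope $\Pi'\subseteq S(x)$ containing $L$, $x$ and $p$. By (3), it bounds in $\mathcal L(x)$. Finally, $h_t(p)\in N(x)$ for small $t>0$, so $\mathcal L(x)$ is nonempty.

*Step 3: case* (b). The complex $\mathcal L(x)|\Pi$ is the union of the $m$ complexes $\Delta(N_i(x)\cap\Pi)$, whose intersections are empty or acyclic. The nerve theorem gives (iii).

Put $Q_i=\{y\in S(x):\langle T_ix,y-x\rangle<0\}$, so that $N_i(x)\subseteq Q_i$. If $q\in\bigcap_{j\in J}Q_j$, hemicontinuity gives $x+t(q-x)\in\bigcap_{j\in J}N_j(x)$ for small $t>0$. The families $(N_i(x))$ and $(Q_i)$ therefore have the same nerve.

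Since $x$ is not a Pareto solution, there are $p\in S(x)$ and an index $i$ with $\langle Tx,p-x\rangle\le0$ and $p\in Q_i$. For $q\in\bigcap_{j\in J}Q_j$ and small $\alpha>0$, the point $p+\alpha(q-p)$ belongs to $Q_i\cap\bigcap_{j\in J}Q_j$. So the nerve is a cone with apex $i$, and (ii) follows.

Theorem 4.1 now gives a contradiction, so $E\cap\Sigma(y_0)\neq\emptyset$. The statement about $\varepsilon$ follows from the continuity of $Ty_0$. □

**Remark 4.2** The continuity condition in (a) holds for a weakly compact convex subset of a Banach space when $T$ is norm continuous on its finite-dimensional subsets. In case (b), no pseudomonotonicity of the weighted sums $\sum_i\lambda_iT_i$ is assumed.

## 5 Sharpness of the domination results

Finally we show that domination is a substantial requirement even for the simplest monotone data. Let $G$ be an $m\times m$ matrix with entries in $[0,1]$ and columns $g_i$. Let $\Lambda$ be the unit simplex of $\mathbb R^m$, with vertices $e_i$, and let $\mathbf 1=\sum_ie_i$. For $\lambda\in\Lambda$, put

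$$p(\lambda)=G\lambda-(\lambda^\top G\lambda)\mathbf 1.$$

Then $\lambda$ is a symmetric Nash equilibrium of the game $(G,G^\top)$ exactly when $p(\lambda)\le0$.

Take $C=\mathbb R^m_+$ and $S\equiv X=[-2,2]^{2m}$. For $x=(z,p)\in\mathbb R^m\times\mathbb R^m$, define

$$T_i(z,p)=(p+B_iz,\ e_i-z),\qquad B_i=\mathbf 1g_i^\top-g_i\mathbf 1^\top.\tag{4}$$

Each $T_i$ is affine with a skew-symmetric linear part. Hence $T$ is monotone and satisfies the hypotheses of Theorems 3.2 and 4.2.

**Theorem 5.1** *For the problem defined by* (4), *the following statements hold.*

(a) *The weak solutions are the points $x(\lambda)=(\lambda,p(\lambda))$, $\lambda\in\Lambda$.*

(b) *$x(\lambda)$ dominates the origin if and only if $\lambda$ is a symmetric equilibrium.*

(c) *$x(\lambda)$ is a Pareto solution if and only if all $\lambda_i$ are positive.*

(d) *It is PPAD-hard, with $1/\varepsilon$ polynomial in $m$, to find $x\in X$ such that*

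$$\max_i\langle T_i(0),x\rangle\le\varepsilon\quad\text{and}\quad\max_i\langle T_ix,y-x\rangle\ge-\varepsilon\ \text{ for all }y\in X.\tag{5}$$

*Proof* Write $T_\lambda=\sum_i\lambda_iT_i$ and $B_\lambda=\sum_i\lambda_iB_i$. Then $B_\lambda\lambda=-p(\lambda)$ and $T_\lambda(z,p)=(p+B_\lambda z,\lambda-z)$. So $x(\lambda)\in[-1,1]^{2m}$ is the unique zero of $T_\lambda$, and it is a weak solution.

Suppose that $x=(z,p)$ satisfies the second condition in (5) with some $\varepsilon\ge0$. By the minimax theorem, there is $\lambda\in\Lambda$ with $\langle T_\lambda x,y-x\rangle\ge-\varepsilon$ for all $y\in X$. Such a $\lambda$ can be found by linear programming. Skew-symmetry gives $\langle T_\lambda x,x(\lambda)-x\rangle=0$. Since $x(\lambda)+[-1,1]^{2m}\subseteq X$, it follows that

$$\|p+B_\lambda z\|_1+\|\lambda-z\|_1\le\varepsilon.\tag{6}$$

Taking $\varepsilon=0$ proves (a). Part (b) follows from $\langle T_i(0),x\rangle=p_i$.

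If all $\lambda_i$ are positive, then $x(\lambda)$ is a proper solution. If $\lambda_j=0$, the feasible direction $d=(0,-e_j)$ satisfies $\langle Tx(\lambda),d\rangle=-e_j$. This proves (c).

For (d), note that the entries of $B_\lambda$ lie in $[-1,1]$. By (5) and (6),

$$p(\lambda)=p-(p+B_\lambda z)+B_\lambda(z-\lambda)\le3\varepsilon\mathbf 1.$$

So $\lambda$ is a $3\varepsilon$-approximate symmetric equilibrium. Finding one at inverse polynomial accuracy is PPAD-hard, by Chen et al. (2009) and the standard symmetrization of bimatrix games. □

**Remark 5.1** (a) If $G$ has the rows $(1,1)$ and $(0,0)$, the only symmetric equilibrium is $e_1$. No Pareto solution then dominates the origin, so the closure in Theorem 4.2 is needed.

(b) If $G$ is the $2\times2$ identity matrix, exactly three weak solutions dominate the origin. The set of dominating solutions can thus be disconnected.

(c) Without the domination requirement, a solution of (4) is given by an explicit formula. For gradients of convex functions, a dominating solution is obtained from a single convex program. The hardness in Theorem 5.1 therefore comes from asking for domination in the absence of an objective function.

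## 6 Conclusions

We have shown that pseudomonotonicity can replace transitivity in the domination theorem of vector optimization. Under the hypotheses of Theorem 3.2, one compact section contains a weak solution. Under those of Theorem 4.2, it contains a limit of Pareto solutions, although it may contain no Pareto solution. For variational inequalities in $\mathbb R^n$ with fixed feasible set and cone, the usual coercivity condition characterizes nonempty bounded solution sets.

Our results on Pareto solutions are restricted to single-valued operators, finitely many criteria and a fixed cone. We have not determined whether continuity on polytopes in Theorem 4.2(a) can be weakened to hemicontinuity.
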